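\documentclass{llncs}
\usepackage{a4wide,amsmath,amssymb}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\e{{\rm e}}
\def\eps{\varepsilon}
\numberwithin{equation}{section}

\begin{document}
\title{The value of information about the orbit in vacation and polling models with retrials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In vacation and polling models with retrials, a customer obtains service only by showing up during a glue period. We let the server end the glue period on the basis of what it observes, and ask what each kind of observation is worth as the load $\rho$ tends to one. We assume steady state, finite second moments and a positive mean vacation or total switchover time. In a single queue, the largest possible saving on the mean number of customers, relative to the best constant glue period, tends to $\frac12\e^{-\nu G_*}$ if the server sees the queue and to exactly $\frac12$ if it also counts the orbit. Here $\nu$ is the retrial rate and $G_*$ is the constant glue period that is optimal in the limit. If the server knows when the customers in orbit will return, the saving grows like an explicit multiple of $(1-\rho)^{-1/3}$. For $N$ queues and the load-weighted mean waiting time, counting the orbits saves a bounded amount, while knowing the return times at the station being polled saves an amount of exact order $(1-\rho)^{-1/3}$.
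\\
{\bf Keywords: retrials, glue periods, optimal stopping, heavy traffic}
\end{abstract}

\section{Introduction}
The orbit of a retrial queue is usually thought of as hidden: a caller who gets a busy tone does not announce the next attempt. An optical switch is different. Its orbit consists of packets in fibre delay loops, and the switch has put them there. It could count these packets, and it could even record when each of them will come out.

Polling models for such switches were introduced by Boxma and Resing \cite{BR} and by Abidini, Boxma and Resing \cite{ABR}. Each visit of the server is preceded by a {\em glue period}, and only the customers who arrive or retry in that period are served. In \cite{ABR} the glue periods are constant, and for a single queue the mean number of customers is minimized over this constant. Abidini et al.\ \cite{ABKKR} allow independent random glue periods, and divide a given total glue time among the stations. For constant glue periods, Abidini, Dorsman and Resing \cite{ADR} find the heavy-traffic limit, and Kim and Kim \cite{KK} the waiting time distribution. In none of these papers does the server use any knowledge of the orbit.

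In this paper we determine what such knowledge is worth. Dynamic control of polling systems without retrials has been studied through diffusion approximations by Reiman and Wein \cite{RW}, through conservation relations by Bertsimas and Ni\~no-Mora \cite{BN}, and through fluid limits by Hu, Dong and Perry \cite{HDP}. Our lower bounds are in the spirit of \cite{BN}. They have to be accurate beyond the leading order $(1-\rho)^{-1}$, because the levels of information differ only in the next terms. For the value of advance information in another setting, admission control, see Spencer, Sudan and Xu \cite{SSX}.

We obtain two results, for rules that have a steady state and under the assumptions of Subsections \ref{sec:model} and \ref{sec:modelN}. Savings are measured against the best constant glue periods, as $\rho\uparrow1$.
(i) For a single queue we find the exact asymptotic saving on the mean number of customers at four levels of information, with a rule that attains it. Counting the orbit once, at the start of the glue period, saves nothing. Watching the queue fill saves $\frac12\e^{-\nu G_*}$ customers, with $G_*$ given by \eqref{Gstar}. Counting the orbit throughout saves half a customer, whatever the retrial rate and the service and vacation time distributions. Knowing the return times saves an explicit multiple of $(1-\rho)^{-1/3}$ customers.
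(ii) For $N$ queues and the load-weighted mean waiting time, counts are worth $O(1)$, and the return times at the station being polled are worth an amount of exact order $(1-\rho)^{-1/3}$.

Section \ref{sec:1} treats the single queue, and Section \ref{sec:N} the polling model. Section \ref{sec:concl} lists some remaining questions.

\section{The value of information in the single-queue case}
\label{sec:1}
\subsection{Model description}
\label{sec:model}
Customers arrive in a Poisson stream of rate $\lambda$. Service times are i.i.d.\ copies of $B$ and vacations are i.i.d.\ copies of $S$, with Laplace--Stieltjes transforms $\tilde B$ and $\tilde S$. Both have a positive mean and a finite second moment. A cycle consists of a glue period of length $\tau$, a visit of length $V$ and a vacation. Customers who arrive or retry during the glue period stick, and exactly these are served in the visit. At all other times they go into orbit, and retry after an exponential time with rate $\nu$. All these ingredients are independent. We put
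\[
s:=\E S,\qquad \rho:=\lambda\E B,\qquad \eps:=1-\rho,
\]
and let $\rho$ increase to one by varying $\lambda$ only, assuming $\rho\ge\frac12$.

A {\em rule} chooses each $\tau\ge0$ as a possibly randomized stopping time. It may depend on $\rho$. The server remembers its own activities and observations, and never knows future arrivals, service times or vacations. We distinguish four classes of rules.
\begin{itemize}
\item[a)] {\em Preset rules} see the numbers of customers in queue and in orbit, but fix $\tau$ at the start of the glue period.
\item[b)] {\em Queue-based rules} see the customers as they stick, and see nothing of the orbit.
\item[c)] {\em Orbit-based rules} see the numbers in queue and in orbit at all times.
\item[d)] {\em Look-ahead rules} are in addition told, at the start of each glue period, the epoch of the next retrial of every customer in orbit.
\end{itemize}
Each class contains the constant glue periods of \cite{ABR}. We only admit rules with a steady state: the cycles form a two-sided stationary sequence, with finitely many customers present and a finite mean cycle length. The cost of a rule is $\E R$, the mean number of customers at an arbitrary time.

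For a generic cycle we use the following notation, with $t$ measured from its start.
\\
$X$ is the number of customers in orbit at time $0$.
\\
$D(t)$ is the number of them whose first retrial falls in $[0,t]$, and $L(t):=X-D(t)$.
\\
$A(t)$ is the number of new arrivals in $[0,t]$, and $K(t):=A(t)+D(t)$.
\\
$p(t):=1-\e^{-\nu t}$ and $\Delta(t):=D(t)-Xp(t)$.
\\
These processes are defined for all $t\geq 0$. We write $A,D,K$ for their values at $\tau$, and $\|\cdot\|$ for the supremum norm of a process. The positive constants $c$ and $C$, and those implied by $O(\cdot)$, depend neither on $\rho$ nor on the rule.

\subsection{The mean number of customers under an arbitrary rule}
\label{sec:mean}
The decomposition property of vacation models \cite{FC,Boxma} holds for every rule. Indeed, if $\mathcal V$ is the stationary workload, then balancing the increase and decrease of $\e^{-u\mathcal V}$ gives
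\[
u\,\E[\e^{-u\mathcal V};\mbox{ serving}]=\lambda(1-\tilde B(u))\,\E[\e^{-u\mathcal V}].
\]
So $\mathcal V$ is distributed as the independent sum of the $M/G/1$ workload and the workload at a non-serving epoch. The mean cycle length is $\Theta/\eps$, where $\Theta:=s+\E\tau$. Each waiting customer represents an expected amount $\E B$ of work, and a vacation starts with $\E X-\lambda s$ customers on average. Hence
\begin{equation}
\E R=\rho+\frac{\lambda^2\E B^2}{2\eps}+\frac1\Theta\Big(\E[X(s+\tau)]+\E\int_0^\tau A(t)\,dt+\lambda\big(\tfrac12\E S^2-s^2\big)\Big).
\label{dec}
\end{equation}
In particular, we may restrict ourselves to rules with $\E X<\infty$.

Let $G_*$ be the minimizer of $(s+G)/p(G)$, which is the positive root of
\begin{equation}
\e^{\nu G_*}=1+\nu(s+G_*).
\label{Gstar}
\end{equation}
Put $T:=s+G_*$, $p_*:=p(G_*)$ and $\kappa:=T/p_*=T+1/\nu$. The function
\[
\phi(t):=s+t-\kappa p(t)
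\]
is convex and nonnegative, and vanishes only at $G_*$. Flow balance gives $\E K=\lambda\Theta/\eps$, and thus $\E D=\lambda\rho\Theta/\eps+\lambda s$. Adding and subtracting $\kappa\E D/\Theta$ in \eqref{dec}, we obtain
\begin{equation}
\E R=R_0+\frac{\E\xi}{\Theta},\qquad R_0:=\rho+\frac{\lambda^2\E B^2}{2\eps}+\frac{\kappa\lambda\rho}{\eps},
\label{ER}
\end{equation}
where, with $c_0:=\kappa s+\frac12\E S^2-s^2$,
\begin{align}
\xi&:=X(s+\tau)-\kappa D+\int_0^\tau A(t)\,dt+\lambda c_0\nonumber\\
&\phantom{:}=X\phi(\tau)-\kappa\Delta(\tau)+\int_0^\tau A(t)\,dt+\lambda c_0.
\label{xi}
\end{align}
The constant glue period $G_*$ has cost $R_0+\gamma$, with $\gamma:=\lambda(c_0+\frac12G_*^2)/T$.

\subsection{What the server knows about the orbit}
A server that cannot see the orbit can still compute its conditional distribution.

\begin{lemma}
\label{lem:poisson}
Under a queue-based rule, given the observations up to the start of cycle $n$, the orbit size $X_n$ is Poisson distributed with mean
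\[
x_n=\lambda\sum_{j<n}(V_j+S_j)\,\e^{-\nu(\tau_{j+1}+\dots+\tau_{n-1})}.
\]
Thus $x_{n+1}=\e^{-\nu\tau_n}x_n+\lambda(V_n+S_n)$. In cycle $n$, $K(\cdot)$ is conditionally a Poisson process with mean function $\lambda t+x_np(t)$, and the mean of $L(t)$ given the observations up to $t$ is $x_n\e^{-\nu t}$.
\end{lemma}
{\bf Proof.}
Fix $k<n$ and call the customers present at the start of cycle $k$ old. Condition on the past up to that epoch, and on the total glue time that each old customer needs in order to stick. Suppose that, given also the later observations, a cycle starts with a Poisson($x$) number of other customers. Their first retrials form a Poisson process with intensity $\nu x\e^{-\nu t}$. By the strong Markov property, the number left at time $\tau$ is Poisson($x\e^{-\nu\tau}$), given everything seen so far. The visit and the vacation add an independent Poisson($\lambda(V+S)$) number. By induction, the first claim holds for the customers who are not old, with the sum restricted to $j\ge k$.

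Almost surely $\sum_{j\ge0}\tau_j=\infty$. Otherwise stationarity would force all $\tau_j$ to vanish, and the orbit would grow indefinitely. So every customer eventually sticks, and by stationarity the probability that an old customer is left in cycle $n$ tends to zero as $k\to-\infty$. This proves the first claim. The others follow from the independent increments of the Poisson process.
\qed

\medskip
Under a look-ahead rule the residual retrial times need not be i.i.d., because an earlier decision may have depended on them. The next lemma bounds this effect. We use the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality \cite{Massart}: the empirical distribution function $F_n$ of $n$ independent samples from $F$ satisfies $\P(n\|F_n-F\|>z)\le2\e^{-2z^2/n}$.

\begin{lemma}
\label{lem:fresh}
Fix $G>0$.
\begin{itemize}
\item[(i)] For every look-ahead rule there is a process $\tilde D(\cdot)$ which, given $X$, counts $X$ independent exponential($\nu$) times, such that for all $\eta>0$,
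\[
\E\|D-\tilde D\|\le\eta\,\E[X;\tau<G/2]+C_\eta\log(2+\E X).
\]
\item[(ii)] If $\tau$ is a fixed function of the announced residual retrial times, with values in $[G/2,2G]$, then the rule has a steady state, with $\E X=O(1/\eps)$.
\end{itemize}
\end{lemma}
{\bf Proof.}
Ad (i): Let $\Lambda:=\log(2+\E X)$. Cohort $k$ consists of the retrials that are first announced at the start of cycle $k$. Given the past, their residual times are independent and exponential. Let $L_k(a)$ be the number of these times that exceed $a$, and put
\[
Y_k:=\sup_{a,t\ge0}\big(|\e^{-\nu t}L_k(a)-L_k(a+t)|-\eta L_k(a)\big)^+ .
\]
If the death process $L_k$ reaches level $j$ at time $\sigma_j$, let $Z_j:=\sup_t|L_k(\sigma_j+t)-j\e^{-\nu t}|$. Whenever $L_k(a)=j$, the absolute value in $Y_k$ is at most $2Z_j\le2j$. The strong Markov property and the DKW inequality give $\E Y_k^2\le\sum_j8j^2\e^{-\eta^2j/2}<\infty$.

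Let $a_k$ be the time from the start of cycle $k\le0$ to the start of cycle $0$, so that $X_0=\sum_{k\le0}L_k(a_k)$. This time includes $|k|$ vacations, which are independent of cohort $k$. Therefore
\begin{equation}
\E L_k(a_k+\ell)\le\E[L_k(0)]\,\e^{-\nu\ell}\tilde S(\nu)^{|k|},\qquad\ell\ge0,
\label{cohort}
\end{equation}
where $\E L_k(0)\le\E X$ and $\tilde S(\nu)<1$. By the Cauchy--Schwarz inequality, $Y:=\sum_{k\le0}Y_k1[L_k(a_k)>0]$ satisfies
\[
\E Y\le C_\eta\sum_{j\ge0}\min\big(1,\tilde S(\nu)^j\,\E X\big)^{1/2}\le C_\eta\Lambda .
\]
Let $M$ be the number of customers at the start of cycle $0$ that belong to cohorts $k<0$. Their contribution to $D(t)$ differs from $Mp(t)$ by at most $\eta M+Y$. Define $\tilde D$ by giving them new, independent exponential times. Using the DKW inequality for these new times, we get
\begin{equation}
\E\|D-\tilde D\|\le\eta\E M+\E Y+C\,\E\sqrt M\le2\eta\E M+C_\eta\Lambda.
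\label{DD}
\end{equation}

By stationarity we may bound $\E M$ in cycle $1$ instead. A customer who is counted there had a residual time larger than $V$ in cycle $0$. Taking $\ell=\Lambda/\nu$ in \eqref{cohort} gives $\E M\le\E[X;V\le\ell]+C$. Now use $\|\Delta\|\le\eta X+Y$ with the particular value $\eta=p(G/2)/2$. It shows that $X\le C(K+Y)$ if $\tau\ge G/2$. Finally, $K1[V\le\ell]$ is at most the number of consecutive service times that fit in $[0,\ell]$, which has mean $O(1+\ell)$. Hence $\E M\le\E[X;\tau<G/2]+C\Lambda$, and (i) follows from \eqref{DD}.

Ad (ii): Start with an empty system. No more work is served than arrives, so the mean number served in the first $n$ cycles is $O(n/\eps)$. Each member of a new cohort sticks with probability at least $p(G/2)$. So the first $n$ cohorts have mean total size $O(n/\eps)$. By \eqref{cohort}, which does not need stationarity, the average of $\E X_k$ over these cycles is $O(1/\eps)$, and the average number of residual times above $\ell$ is $O(\e^{-\nu\ell}/\eps)$. For a large enough $\ell=\ell(\eps)$, on average at least half of the cycles therefore start with at most $\ell$ customers and no residual time above $\ell$.

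From such a state the system empties within a fixed number of cycles with a probability bounded away from zero. It suffices that nobody arrives, that the vacations add up to more than $\ell$, and that every newly announced residual time is below $G/2$. So cycles that start empty have a positive frequency, and the system regenerates in finite mean time. The bound on $\E X$ follows from Fatou's lemma.
\qed

\medskip
We write $\tilde\Delta(t):=\tilde D(t)-Xp(t)$, and take $\tilde D=D$ for classes a)--c). The DKW inequality gives $\E[\|\tilde\Delta\|^2\mid X]\le X$.

\subsection{Heavy-traffic analysis at embedded time points}
Call a family of rules, one for each $\rho$, {\em efficient} if $\E R\le R_0+o(1/\eps)$. For constant glue periods, $\eps X$ has a gamma limit \cite{ADR}. We show that an efficient family cannot change this limit, not even by behaving differently when the system is nearly empty. Put
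\[
m:=\frac{\E B^2}{2(\E B)^2},\qquad\alpha:=\frac{2\kappa\,\E B}{\E B^2}.
\]

\begin{lemma}
\label{lem:gamma}
For every efficient family of rules, $\Theta\to T$ and $\E X=O(1/\eps)$, and $\eps X$ converges in distribution to the gamma law with shape $\alpha$ and scale $m$.
\end{lemma}
{\bf Proof.}
By \eqref{dec}, $\E X=O(\Theta/\eps)$. Since $\eta$ is arbitrary in Lemma \ref{lem:fresh}, $\E\|\Delta\|=o(\Theta/\eps)$. Also $\E\int_0^\tau A(t)dt=\E[A(A-1)]/(2\lambda)$, so efficiency and \eqref{xi} yield
\begin{equation}
\E[X\phi(\tau)]+\E A^2=o(\Theta/\eps).
\label{small}
\end{equation}
For every $\eta>0$ we have $|t-G_*|\le\eta+C_\eta\phi(t)$. Hence, for every $a>0$,
\begin{equation}
\eps\,\E|K-p_*X|=o(\Theta),\qquad\E[\,|\tau-G_*|;\ \eps X>a]=o(\Theta).
\label{close}
\end{equation}

Fix $\theta>0$, let $z=\e^{-\theta\eps}$, and define $h$ by $\tilde B(\lambda(1-z))=z\e^h$. Then $h=\eps^2\theta(1+m\theta)+o(\eps^2)$. Stationarity gives
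\[
\E[z^X]=\tilde S(\lambda(1-z))\,\E[z^X\e^y],\qquad y:=hK-\theta\eps A=hD-(\theta\eps-h)A .
\]
For small $\eps$ we have $y\le hX\le\theta\eps X/2$, so by \eqref{small},
\[
\E[z^X|\e^y-1-y|]\le\theta^2\eps^2\E A^2+h^2\E[X^2\e^{-\theta\eps X/2}]=o(\eps\Theta).
\]
Further, $\E[z^XA]=\lambda\E[z^X\tau]$ and $1/\tilde S(\lambda(1-z))=1+\theta\eps\lambda s+o(\eps)$. Dividing by $\theta\eps$ and using \eqref{close}, we find
\begin{equation}
\lambda\,\E[(s+\tau)\e^{-\theta\eps X}]=p_*(1+m\theta)\,\E[\eps X\e^{-\theta\eps X}]+o(\Theta).
\label{bar}
\end{equation}
For $\theta=1$ the right-hand side is $O(1)+o(\Theta)$. By \eqref{close} with $a=1$, the left-hand side is at least $\lambda\e^{-1}(\Theta-T)-o(\Theta)$. So $\Theta$ is bounded, and $\E X=O(1/\eps)$.

The measures $\E[s+\tau;\,\eps X\in\cdot\,]$ are tight, by \eqref{close}. Take a subsequence along which they converge weakly, and along which $\eps X$ converges in distribution to some $\bar X$. On $(0,\infty)$ the limit measure is $T$ times the law of $\bar X$. At zero it has a mass $\pi_0\ge s\,\P(\bar X=0)$. Now \eqref{bar} becomes
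\[
\pi_0+T\,\E[\e^{-\theta\bar X};\bar X>0]=p_*\E B\,(1+m\theta)\,\E[\bar X\e^{-\theta\bar X}].
\]
As $\theta\to\infty$, the right-hand side vanishes by dominated convergence. Hence $\pi_0=0$, so that $\bar X>0$ and the total mass $\Theta$ tends to $T$. What remains is a differential equation for $\E[\e^{-\theta\bar X}]$, with solution $(1+m\theta)^{-\alpha}$.
\qed

\subsection{Optimizing the end of the glue period}
In view of \eqref{ER} and Lemma \ref{lem:gamma}, it remains to minimize $\xi$ within one cycle. Classes b) and c) can be treated together, by putting
\[
(n,\hat L(t),\vartheta):=
\begin{cases}
(x,\;x\e^{-\nu t},\;\e^{-\nu G_*})&\mbox{for queue-based rules, with $x$ from Lemma \ref{lem:poisson},}\\
(X,\;L(t),\;1)&\mbox{for orbit-based rules.}
\end{cases}
\]
The following rule stops when the queue exceeds $T$ times the estimated retrial rate:
\begin{equation}
\tau^*:=\inf\{t\ge0:\ K(t)>\nu T\hat L(t)\}.
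\label{rule}
\end{equation}

\begin{lemma}
\label{lem:stop}
In each of the classes b) and c), every rule satisfies $\E\xi\ge\gamma T-\E I(n)$, where $I\ge0$ is bounded and $I(n)\to\vartheta T/2$ as $n\to\infty$, both uniformly in $\rho$. Rule \eqref{rule} has a steady state with $\E X<\infty$, and gives equality.
\end{lemma}
{\bf Proof.}
We have $\E D=\nu\E\int_0^\tau L(t)dt$ and $X+A(t)=K(t)+L(t)$, while $\kappa\nu=1+\nu T$. Conditioning on the observations up to time $t$, we obtain
\[
\E\xi=\lambda c_0+s\E X+\E\int_0^\tau U(t)\,dt,\qquad U(t):=K(t)-\nu T\hat L(t).
\]
With $G_*$ as upper limit of the integral, the right-hand side equals $\gamma T$. The process $U$ is nondecreasing, so $\tau^*$ minimizes the integral on every path. This proves the inequality and the case of equality, with
\[
I(n):=\int_0^{G_*}\E[U(t)^+\mid n]\,dt+\int_{G_*}^\infty\E[U(t)^-\mid n]\,dt\le C(1+n).
\]

Condition on $n\geq1$. On $[0,G_*+1]$, $U(t)$ has mean $n(1-\e^{-\nu(t-G_*)})+\lambda t$ and fourth central moment $O(n^2)$. In particular,
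\begin{equation}
\P(U(G_*+1)\le0\mid n)=O(n^{-2}).
\label{late}
\end{equation}
Since $U^-\le\nu T\hat L$, the range $t>G_*+1$ contributes $O(1/n)$ to $I(n)$. In the remaining range substitute $t=G_*+u/\sqrt n$. Then $U(t)/\sqrt n$ is asymptotically normal with mean $\nu u$. Its limiting variance is $p_*$ in class b) and $p_*/(1-p_*)$ in class c), which is $\vartheta\nu T$ in both cases. The fourth moments give uniform integrability, and they bound the integrand by $C\min(1,|u|^{-3})$. So, with $\mathcal N$ standard normal,
\[
I(n)\to2\int_0^\infty\E\big(\sqrt{\vartheta\nu T}\,\mathcal N-\nu u\big)^+du=\frac{\vartheta T}2 .
\]

Under \eqref{rule} the successive values of $n$ form a Markov chain. The glue period ends at the latest after $\nu Tn+1$ arrivals, so \eqref{late} shows that $\E[\tau^*\mid n]$ is bounded. Also $K\ge p_*(K+\hat L(\tau^*))$, whence $\E[K\mid n]\ge p_*n$. The drift of the chain is therefore
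\[
\lambda(s+\E[\tau^*\mid n])-\eps\,\E[K\mid n]\le C-\eps p_*n .
\]
A Feller chain with this drift has an invariant law with finite mean, obtained as a limit of Ces\`aro averages. In class c) the state space is discrete, so the Feller property is automatic. In class b), write $K(t)=\Pi(\lambda t+xp(t))$ with $\Pi$ a unit Poisson process. Then $\tau^*=\min_{k\ge1}\max(t_k,u_k)$, where $t_k$ is the $k$th jump time and $u_k=\nu^{-1}\log^+(\nu Tx/k)$. These times are continuous in $x$, and ties $t_j=u_k$ have probability zero. So $(\tau^*,K)$ is almost surely continuous at each $x$, and the chain is Feller. Drawing $x$ from its invariant law and $X$ from the Poisson($x$) law gives the steady state.
\qed

\medskip
A look-ahead rule can maximize over the whole path of $\Delta$. This leads to the cube-root asymptotics of Chernoff \cite{Chernoff} and of Daniels and Skyrme \cite{DS}. Let $\mathcal B$ be a two-sided standard Brownian motion, and
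\[
\mu:=\E\max_{t\in\mathbb R}\big(\mathcal B(t)-\tfrac12t^2\big)\approx0.996;
\]
see \cite{DS,JLM} for this constant. The next lemma is of a known type. We include a proof because we need convergence of means.

\begin{lemma}
\label{lem:cube}
Let $F_n$ be the empirical distribution function of $n$ independent uniform variables. Let $\chi$ be defined on a subinterval of $[0,1]$ with interior point $u_0$. Suppose that $\chi(u)\ge c(u-u_0)^2$, and that $\chi(u)\sim\frac a2(u-u_0)^2$ as $u\to u_0$. Then
\[
\E\sup_u\,n\big(F_n(u)-u-\chi(u)\big)\sim\mu\,(n/a)^{1/3},\qquad n\to\infty.
\]
\end{lemma}
{\bf Proof.}
By the theorem of Koml\'os, Major and Tusn\'ady \cite{KMT}, $n(F_n(u)-u)$ can be coupled with $\sqrt n(\mathcal B(u)-u\mathcal B(1))$ so that their uniform distance has mean $O(\log n)$. We may subtract the value of the latter process at $u_0$, which has mean zero. For $0<\eta<1$ we have $\sqrt n|(u-u_0)\mathcal B(1)|\le\eta n\chi(u)+C_\eta\mathcal B(1)^2$. By Brownian scaling the required mean thus lies, up to $O(\log n)$, between the two values
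\[
n^{1/3}\,\E\sup_t\big(\mathcal B(t)-(1\pm\eta)n^{2/3}\chi(u_0+n^{-1/3}t)\big).
\]
These suprema are nonnegative and are dominated by the integrable variable $\sup_t(\mathcal B(t)-(1-\eta)ct^2)$. Their means tend to $\mu((1\pm\eta)a)^{-1/3}$. Now let $\eta\downarrow0$.
\qed

\medskip
The {\em saving} of a class of rules is the minimum of $\E R$ over constant glue periods minus the infimum of $\E R$ over the class.

\begin{theorem}
\label{thm1}
In the model of Subsection \ref{sec:model}, the following holds as $\rho\uparrow1$.
\begin{itemize}
\item[a)] The saving of preset rules tends to $0$.
\item[b)] The saving of queue-based rules tends to $\frac12\e^{-\nu G_*}$.
\item[c)] The saving of orbit-based rules tends to $\frac12$.
\item[d)] The saving of look-ahead rules is asymptotically equal to
\begin{equation}
\frac{\mu}{T}\Big(\frac{\kappa^2m}{\nu}\Big)^{1/3}\,\frac{\Gamma(\alpha+\frac13)}{\Gamma(\alpha)}\;(1-\rho)^{-1/3}.
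\label{cube}
\end{equation}
\end{itemize}
Rule \eqref{rule} attains the limits in b) and c). The rule that takes the first minimizer of $Xt-\kappa D(t)$ in $[G_*/2,2G_*]$ attains \eqref{cube}.
\end{theorem}
{\bf Proof.}
Each class contains the constant $G_*$. So rules within $o(1)$ of the infimum form an efficient family, and Lemma \ref{lem:gamma} applies to them.
\begin{itemize}
\item[a)] For a preset rule $\E\Delta(\tau)=0$, so $\E\xi\ge\lambda(c_0+\frac12(\E\tau)^2)=\gamma T+o(1)$. Hence the best preset cost and the best constant cost both equal $R_0+\gamma+o(1)$.
\item[b), c)] Rule \eqref{rule} is also efficient, since it has $\E\xi\le\gamma T$. For any efficient family, $X\to\infty$ in probability. In class b) the same holds for $x$, because $\P(x\le a)\le2\P(X\le2a)$ by Markov's inequality. Thus $\E I(n)\to\vartheta T/2$ and $\Theta\to T$. By \eqref{ER} and Lemma \ref{lem:stop}, the optimal cost and the cost of \eqref{rule} both equal $R_0+\gamma-\vartheta/2+o(1)$.
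\item[d)] We have $X1[\tau<G_*/2]\le CX\phi(\tau)$. So \eqref{xi} and Lemma \ref{lem:fresh}(i) give, for $0<\eta<1$ and any efficient family,
\[
\E\xi\ge-\E\sup_{t\ge0}\big(\kappa\tilde\Delta(t)-(1-\eta)X\phi(t)\big)-C_\eta\log(1/\eps).
\]
The rule in the theorem has a steady state by Lemma \ref{lem:fresh}(ii), and by part (i) of that lemma it satisfies
\[
\E\xi\le-\E\sup_{G_*/2\le t\le2G_*}\big(\kappa\tilde\Delta(t)-X\phi(t)\big)+C\log(1/\eps).
\]
Taking $t=G_*$ shows that it is efficient. As a function of $u=p(t)$, $\phi$ has second derivative $1/(\nu(1-u)^2)\ge1/\nu$, which equals $\kappa^2\nu$ at $p_*$. By Lemma \ref{lem:cube}, the conditional means of the two suprema behave for large $X$ like $\mu(\kappa^2X/((1-\eta)\nu))^{1/3}$ and $\mu(\kappa^2X/\nu)^{1/3}$. By Lemma \ref{lem:gamma}, $(\eps X)^{1/3}$ is uniformly integrable, its mean tends to $m^{1/3}\Gamma(\alpha+\frac13)/\Gamma(\alpha)$, and $\Theta\to T$. Letting $\eta\downarrow0$ completes the proof.
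\qed
\end{itemize}

\begin{remark}
Equation \eqref{Gstar} is Charnov's marginal value condition \cite{Charnov}, with the orbit in the role of a food patch that is being depleted. It is known in that setting that past captures say nothing about what is left in a Poisson patch, so that a fixed stay is optimal \cite{IHY}. Lemma \ref{lem:poisson} shows that the hidden orbit is such a patch. Watching the queue nevertheless pays, because the customers who have stuck are kept waiting.
\end{remark}

\begin{remark}
Take $\nu=0.5$, $\E S=10$ and exponential service times with mean $1.1$, as in Figure 1(b) of \cite{ABR}. Then $G_*\approx4.18$, and the asymptotic savings in b), c) and d) are about $0.06$, $0.5$ and $1.38\,(1-\rho)^{-1/3}$ customers.
\end{remark}

\section{The value of information in the $N$-queue case}
\label{sec:N}
\subsection{Model description}
\label{sec:modelN}
The server now attends $Q_1,\dots,Q_N$ in cyclic order. Stage $i$ of a cycle consists of a glue period $\tau_i$, a visit to $Q_i$ and a switchover time $S_i$. Queue $Q_i$ has arrival rate $\lambda_i$, retrial rate $\nu_i$ and service times $B_i$ with mean $b_i>0$. All second moments are finite, and $s:=\sum_i\E S_i>0$. The loads are $\rho_i=\lambda_ib_i=\rho r_i$, where $r=(r_1,\dots,r_N)$ is a fixed positive vector with sum one.

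Orbit-based rules see all queue and orbit lengths. Look-ahead rules are also told, at the start of each glue period of $Q_i$, the next retrial epochs of the customers in the orbit of $Q_i$. As before, rules must have a steady state. The cost is
\[
J:=\sum_i\rho_i\E W_i,
\]
with $W_i$ the waiting time of a type-$i$ customer, including its time in orbit.

We put $\Theta:=s+\sum_i\E\tau_i$ and $p_i(t):=1-\e^{-\nu_it}$. In stage $i$ the symbols $X,A,D,K,\Delta$ refer to type-$i$ customers. Lemma \ref{lem:fresh} and its proof apply to each queue, with the sum of the switchover times in a cycle as the vacation. In part (ii) the condition is imposed at every queue, $\ell$ is chosen for all queues together, and all queues are emptied together.

\subsection{A conservation law for arbitrary rules}
For $G=(G_1,\dots,G_N)$ define
\[
T(G):=s+\sum_iG_i,\qquad\delta_i(G):=r_i\Big(\frac{1+r_i}2+\frac1{\e^{\nu_iG_i}-1}\Big),\qquad\delta(G):=\sum_i\delta_i(G).
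\]
The product $T(G)\delta(G)$ tends to infinity when some $G_i$ tends to $0$ or $\infty$. From now on $G$ is a minimizer of this product, $T,\delta_i,\delta$ are evaluated there, and $\kappa:=T\delta$. By the pseudo conservation law of \cite{ABR}, the constant glue periods $G_i$ have cost $J_0+O(1)$, where
\[
J_0:=\frac{\rho\sum_i\lambda_i\E B_i^2}{2\eps}+\frac\kappa\eps .
\]
Put $u_i:=2T\delta_i/r_i$ and $\zeta_i:=T\delta_i/\delta-G_i$, so that
\begin{equation}
\sum_ir_iu_i=2\kappa,\qquad\sum_i\zeta_i=s.
\label{sums}
\end{equation}
At the start of stage $i$, let $y_j$ be $b_j$ times the number of type-$j$ customers. Let $w:=|y|$, with $|\cdot|$ the $\ell^1$ norm, and let $v:=b_iD$. The role of $\xi$ is taken over by
\[
\xi_i:=w(\tau_i+\zeta_i)-u_iv+\frac{\kappa v}{r_iw}\Big(y_i-\frac{1-r_i}2v\Big).
\]
Here and below, $0/0=0$.

\begin{lemma}
\label{lem:pcl}
Every rule with $J<\infty$ satisfies $\E w=O(\Theta(1+J))$ and
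\[
J\ge J_0+\frac1\Theta\sum_i\E\xi_i-C .
\]
If $\tau_i\le2G_i$ for all $i$ and $\E w<\infty$, then $J=J_0+\Theta^{-1}\sum_i\E\xi_i+O(1)$.
\end{lemma}
{\bf Proof.}
As in Subsection \ref{sec:mean}, $J$ equals $\rho\sum_i\lambda_i\E B_i^2/(2\eps)$ plus the mean work at a non-serving epoch. The mean work changes by $O(\Theta)$ over any glue period, visit or switchover; for a visit the change is $-\eps\E V_i=-\rho_i\Theta$. This gives the bound on $\E w$. With \eqref{sums} it also shows that the mean integral of the work over the non-serving part of a cycle is
\[
\sum_i\E[w(\tau_i+\zeta_i)]+\mathcal A+O(\Theta).
\]
The term $\mathcal A\ge0$ accounts for the arrivals within the current glue period, and is $O(1)$ if the $\tau_i$ are bounded.

Let $\mathbf 1_i$ be the $i$th unit vector, and define $H(y):=\sum_jy_j^2/(2r_j|y|)$ on the nonnegative orthant. The vector $y':=y+v(r-\mathbf 1_i)$ has $|y'|=w$, and
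\begin{equation}
H(y')-H(y)=v-\frac v{r_iw}\Big(y_i-\frac{1-r_i}2v\Big).
\label{H}
\end{equation}
Therefore $w(\tau_i+\zeta_i)=\xi_i+(u_i-\kappa)v+\kappa(H(y')-H(y))$. Flow balance gives $\E v=r_i\Theta/\eps+O(\Theta)$, so by \eqref{sums} the middle terms contribute $\kappa\Theta/\eps+O(\Theta)$. It remains to show that $\sum_i\E[H(y')-H(y)]=O(\Theta)$.

The true state at the start of the next stage is
\begin{equation}
y^+=y'-\eps vr+\Xi+\Xi'.
\label{next}
\end{equation}
Here $\Xi$ is the vector of arrivals during the first $D$ services, weighted by the $b_j$, minus its conditional mean $\rho vr$. Its conditional second moment is $O(w)$. The vector $\Xi'$ collects all other arrivals that enter an orbit, and $\E|\Xi'|=O(\Theta)$.

The function $H$ is homogeneous of degree one and smooth away from the origin. So it is Lipschitz on the orthant, and there
\[
|H(a+e)-H(a)-\nabla H(a)\cdot e|\le C|e|^2/|a|.
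\]
This follows from Taylor's formula if $|e|\le|a|/2$, and from the Lipschitz bound otherwise. Apply it with $e=\Xi$ and $a=y'-\eps vr$, for which $|a|\ge w/2$. Since $\eps\E v=O(\Theta)$, we get $\E H(y^+)=\E H(y')+O(\Theta)$. Finally, $\sum_i\E[H(y^+)-H(y)]=0$ by stationarity.
\qed

\medskip
Consider the fluid version of stage $i$, the map $y\mapsto yP_i:=y+p_i(G_i)y_i(r-\mathbf 1_i)$. The matrices $P_i$ are stochastic, and their product over a cycle has positive entries. So there are unique probability vectors $\pi^{(i)}$ with $\pi^{(i)}P_i=\pi^{(i+1)}$, with indices modulo $N$. Along this periodic solution the amounts served are proportional to the $r_i$. Summing \eqref{H} over a cycle shows that they equal $k_i:=r_i/\delta$. Hence $\pi^{(i)}_i=k_i/p_i(G_i)=:x_i$. We measure the deviation of stage $i$ from this solution by $d\geq0$, where
\[
d^2:=(y_i/w-x_i)^2+(p_i(\tau_i)-p_i(G_i))^2 .
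\]

\begin{lemma}
\label{lem:quad}
Let $a_i:=\kappa b_ix_i/r_i$. Then
\[
\E\xi_i\ge c\,\E[wd^2]-a_i\E\tilde\Delta(\tau_i)-C\,\E\|D-\tilde D\|-C .
\]
If $\tau_i\in[G_i/2,2G_i]$, then also
\[
\E\xi_i\le C\,\E[wd^2]-a_i\E\tilde\Delta(\tau_i)+C\,\E\|D-\tilde D\|+C .
\]
\end{lemma}
{\bf Proof.}
For $x,t\ge0$ put $k=xp_i(t)$ and $l=x-k$, and define
\[
f(x,t):=t+\zeta_i-u_ik+\frac\kappa{r_i}\,k\Big(l+\frac{1+r_i}2k\Big).
\]
For $k>0$ we have $t=\nu_i^{-1}\log(1+k/l)$, and we regard $f$ as a function of $(k,l)$. Its second derivative in $l$ is positive, and the minimum over $l$ is attained where $l(l+k)=r_i/(\kappa\nu_i)$. The derivative of this minimum with respect to $k$ is
\[
\frac\kappa{r_i}\big(2l+(1+r_i)k\big)-u_i=\frac\kappa{r_i}\Big(\sqrt{k^2+4r_i/(\kappa\nu_i)}+r_ik\Big)-u_i ,
\]
which itself has a positive derivative.

Let $l_i:=x_i-k_i=k_i/(\e^{\nu_iG_i}-1)$. The optimality condition $\partial(T\delta)/\partial G_i=0$ says precisely that $l_i(l_i+k_i)=r_i/(\kappa\nu_i)$. Moreover $l_i+\frac12(1+r_i)k_i=\delta_i/\delta$. By the choice of $u_i$ and $\zeta_i$, both $f$ and the derivative above vanish at $(k_i,l_i)$. So on $k>0$ the function $f$ has its unique minimum $0$ at $(x,t)=(x_i,G_i)$, with a positive definite Hessian. Letting $k\downarrow0$ in the minimum over $l$ shows that $\zeta_i>0$, so $f>0$ where $k=0$. Since also $f\to\infty$ as $t\to\infty$, uniformly in $x\le1$, we conclude that $f(y_i/w,\tau_i)\ge cd^2$. For $\tau_i\in[G_i/2,2G_i]$ we also have $f(y_i/w,\tau_i)\le Cd^2$.

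The variable $\xi_i$ is Lipschitz in $v\in[0,y_i]$, so replacing $D$ by $\tilde D$ changes it by at most $C\|D-\tilde D\|$. After this replacement, with $x=y_i/w$ and $t=\tau_i$, it equals
\[
wf(x,t)+b_i\Big(\frac\kappa{r_i}(l+r_ik)-u_i\Big)\tilde\Delta(t)-\frac{\kappa(1-r_i)b_i^2}{2r_i}\,\frac{\tilde\Delta(t)^2}w .
\]
The coefficient of $\tilde\Delta(t)$ is $-a_i+O(d)$. The lemma now follows from
\begin{equation}
d\,\|\tilde\Delta\|\le\eta wd^2+C_\eta\|\tilde\Delta\|^2/w,\qquad\E[\|\tilde\Delta\|^2/w]\le1/b_i,
\label{amgm}
\end{equation}
with $\eta$ small.
\qed

\subsection{Optimizing the ends of the glue periods}
The saving of a class is now the infimum of $J$ over all vectors of constant glue periods minus its infimum over the class.

\begin{theorem}
\label{thm2}
In the model of Subsection \ref{sec:modelN} there are constants $0<c<C<\infty$, independent of $\rho$, such that the following holds for all $\rho$ sufficiently close to one.
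\begin{itemize}
\item[a)] The saving of orbit-based rules is at most $C$.
\item[b)] The saving of look-ahead rules lies between $c(1-\rho)^{-1/3}$ and $C(1-\rho)^{-1/3}$.
\end{itemize}
\end{theorem}
{\bf Proof.}
Ad a): Without look-ahead, $\e^{\nu_it}\Delta(t)$ is a martingale. With $\tau':=\min(\tau_i,2G_i)$ we thus have $\E[\e^{\nu_i(\tau'-G_i)}\Delta(\tau')]=0$. Since $d\ge c$ if $\tau_i>2G_i$,
\[
|\Delta(\tau_i)-\e^{\nu_i(\tau'-G_i)}\Delta(\tau')|\le Cd\,\|\Delta\| .
\]
Now \eqref{amgm} and Lemma \ref{lem:quad} give $\E\xi_i\ge-C$, and Lemma \ref{lem:pcl} gives $J\ge J_0-C$. This proves a), and shows that the best constant cost is $J_0+O(1)$.

\smallskip
Ad b), upper bound: We may assume that $J=O(1/\eps)$, so that $\E w=O(\Theta/\eps)$. We have $X1[\tau_i<G_i/2]\le Cwd^2$ and $wd^2\ge b_iX(p_i(\tau_i)-p_i(G_i))^2$. Lemmas \ref{lem:quad} and \ref{lem:fresh}(i), with $\eta$ small, give
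\[
\E\xi_i\ge-\E\sup_t\big(a_i\tilde\Delta(t)-cX(p_i(t)-p_i(G_i))^2\big)-C\log(2+\E X).
\]
By Lemma \ref{lem:cube} and Jensen's inequality this is at least $-C(\Theta/\eps)^{1/3}$. As $\Theta\ge s$, Lemma \ref{lem:pcl} yields $J\ge J_0-C\eps^{-1/3}$.

\smallskip
Ad b), lower bound: Let $h:=h_0\eps^{1/3}$ with $0<h_0\le1$; the constants below do not depend on $h_0$. Take $\tau_i=G_i+h$ if $\Delta(G_i+h)>\Delta(G_i)$, and $\tau_i=G_i$ otherwise. For small $\eps$, Lemma \ref{lem:fresh} provides a steady state with $\E w=O(1/\eps)$ and $\E\|D-\tilde D\|=O(\Lambda)$, where $\Lambda:=\log(1/\eps)$. Since $|\xi_i|\le Cw$, also $J=O(1/\eps)$.

We first bound the gain from the extensions. The $K$ customers of a visit wait on average $b_iK(K-1)/2$ in total during that visit, so $\E K^2=O(\eps^{-2})$. Since $\E K\ge c/\eps$, H\"older's inequality gives $\E\sqrt K\ge c/\sqrt\eps$. As $K\le X+A$, also $\E\sqrt X\ge c/\sqrt\eps$. Given $X$, the increment $\tilde\Delta(G_i+h)-\tilde\Delta(G_i)$ is a centred binomial variable with variance $\sigma^2\ge cXh$ and fourth moment at most $3\sigma^4+\sigma^2$. By H\"older's inequality its positive part has mean at least $(\sigma-1)/4$. Hence
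\begin{equation}
\E\tilde\Delta(\tau_i)\ge c\sqrt{h/\eps}-C\Lambda .
\label{gain}
\end{equation}

Next we bound the loss from disturbing the cycle. Over a cycle the matrices $P_i$ strictly contract the $\ell^1$ norm of vectors with sum zero. For $\varrho<1$ close to one, $|z|_i:=\sum_{j\ge0}\varrho^{-j}|zP_i\cdots P_{i+j-1}|$ is therefore a norm on these vectors, and $|zP_i|_{i+1}\le\varrho|z|_i$. Put $z:=y-w\pi^{(i)}$ and $e:=y^+-yP_i$, and mark the next stage by a superscript $+$. Then $|w^+-w|\le|e|$ and $|z^+|_{i+1}\le\varrho|z|_i+C|e|$. Consequently, for some $\varrho'<1$,
\[
\frac{|z^+|_{i+1}^2}{w^+}\le\varrho'\,\frac{|z|_i^2}w+C\omega(e),\qquad\omega(e):=\frac{|e|^2}{w+|e|}.
\]
This is immediate if $|e|$ is at most a small multiple of $w$. Otherwise the left-hand side is at most $Cw^+\le C\omega(e)$.

By \eqref{next},
\[
e=\big[y_i(p_i(\tau_i)-p_i(G_i))+b_i\tilde\Delta(\tau_i)+b_i(D-\tilde D)(\tau_i)\big](r-\mathbf 1_i)-\eps vr+\Xi+\Xi' .
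\]
Since $\omega(e+e')\le4\omega(e)+4\omega(e')$, we may treat the terms separately. The first contributes $O(h^2/\eps)$ to $\E\omega(e)$. The terms with $\tilde\Delta$ and $\Xi$ have conditional second moment $O(w)$, and contribute $O(1)$. The others have mean norm $O(\Lambda)$. Taking stationary means and summing over the stages gives $\E[|z|^2/w]\le Ch^2/\eps+C\Lambda$, and so
\begin{equation}
\E[wd^2]\le Ch^2/\eps+C\Lambda .
\label{loss}
\end{equation}
By \eqref{gain}, \eqref{loss} and Lemma \ref{lem:quad},
\[
\E\xi_i\le\big(Ch_0^2-c\sqrt{h_0}\big)\eps^{-1/3}+C\Lambda .
\]
Fix $h_0$ so small that the coefficient is negative. Since $\Theta$ is bounded, Lemma \ref{lem:pcl} gives $J\le J_0-c\,\eps^{-1/3}$ for small $\eps$.
\qed

\section{Conclusions and suggestions for future research}
\label{sec:concl}
For the costs considered here, well-chosen constant glue periods are optimal in heavy traffic up to a bounded amount, as long as the server can only count customers. In a single queue that amount tends to half a customer. A record of the return times is worth an unbounded amount, of order $(1-\rho)^{-1/3}$.

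For $N>1$ we have found the order of this saving, but not its constant. Extending one glue period disturbs the later stages, and \eqref{loss} suggests that this disturbance enters the constant through a linear-quadratic control problem. We have also not treated a server that knows the return times at all stations at once.

Finally, real delay loops come in a few fixed lengths. The past of the orbit then carries information about its future, so that counting and looking ahead are no longer sharply separated. It would be interesting to know which of the two orders applies in that case.

\end{document}
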